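\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Revealing Strongly Monotone Network Games From No-Regret Play by Decaying Probes and Private Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probing a few players of a stable linear-quadratic network game is known to reveal the interaction matrix if the network is controllable, all actions are observed, and everyone best-responds to the previous round. This paper asks what can be recovered when players are rational or learn by unknown rules. For strongly monotone games, we first show that probes and public announcements leave every network unidentifiable as soon as two players are unprobed. We then let the planner send each player two private numbers per round. What becomes identifiable is exactly the subnetwork lying between the probed and the observed players, up to the units of players who are neither. In particular, probing one player from whom all others are reachable, and observing only the total action, determines every weight. Suppose that regret against small moves toward affine rules of the messages is $O(T^\gamma)$ in each experiment, with $0<\gamma<1$. Probes of variance $t^{-\epsilon}$ then give almost-sure consistency, finite-time support recovery and time-averaged convergence of play when $0<\epsilon<1-\gamma$. When $\epsilon\ge1-\gamma$, no scheme is consistent for all such players. Finally, given the total action and known bounds on conditioning, scale and regret, an adaptive scheme estimates every entry with the best accuracy that its probing energy allows, up to a factor polynomial in the number of players and the conditioning.
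\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nterventions} in a network game are designed from its interaction matrix, which records how strongly each player responds to each other player \cite{ballester,galeotti}. A planner rarely knows this matrix. It may also be able to offer incentives to only a few players, and to measure only a few actions or their sum.

Passive methods infer the matrix from equilibrium actions \cite{leng,rossi}. Xin, Zhang, Lei, Zhao and Hong \cite{xin} proposed instead to inject decaying probes into a subset of players. Under stability, controllability and full observation, they recover the matrix while play still converges. Their players best-respond to the previous round, so a probe travels through the network because players keep reacting to shocks that have already passed. Players who anticipate one another, or who learn from their payoffs, need not do this. Can a few probed players reveal the network when the planner does not know how anyone adjusts?

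The closest results require more access to the players. Zhang, Lin, Chen and Sandholm \cite{paying} learn any finite game from arbitrary no-regret agents. They pay and observe every agent, and use large payments to hold all but one agent at prescribed actions. Yorulmaz and Ba\c{s}ar \cite{yorulmaz} also fix opponents' actions by payments. Alanqary et al.\ \cite{alanqary} use private recommendations without payments, but their agents respond as if everyone else obeyed. Adaptive incentive design uses decaying probes with agents who play a Nash equilibrium \cite{incentive}. In econometrics, the players' information has been studied as an obstacle to identification \cite{bm} and as the object to be identified \cite{miyashita}.

We use information as the probing instrument. The planner gives a random probe to one player and sends everyone else a private, noisy forecast of it. An unprobed player $j$ has reason to act on its forecast, and therefore also acts on the forecast error. If player $i$ is told something about that error, its response is proportional to the influence of $j$ on $i$. Each player thus becomes a separate source of excitation without being paid.

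This paper makes three contributions for strongly monotone games. First, we show that public probing fails once two players are unprobed, and we determine exactly what private messages identify, for any probed set and any linear observation. Neither controllability nor generic weights are needed. We then recover this information from players who are only assumed to satisfy a regret bound, and we find the sharp threshold on the decay of the probes. The positive result extends to the best-response slopes of smooth nonlinear games. Finally, when the total action is observed and bounds on the game and the regret are known, we determine the accuracy attainable for each entry of each network with a given probing energy, up to a polynomial factor.

Several ingredients are known. Uniqueness of equilibrium goes back to \cite{radner,ui}, and the entrywise product of an interaction matrix with a correlation matrix appears in \cite{bhm}. The reduction to second moments and semidefinite programming is from information design \cite{bm,lqg}. Counting regret separately for each announced label follows \cite{paying}, and the use of monotonicity to control learning is standard \cite{mz}. Our results require that messages stay private within a round. They do not contain those of \cite{xin}, whose players need not satisfy our regret bound, or those of \cite{paying}, whose games need not be monotone.

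Section II sets up the model. Section III treats identifiability, Section IV no-regret play, and Section V probing energy. Section VI works through a small network, and the longer proofs are in the appendices.

\section{Problem Formulation}

Let $V=\{1,\dots,N\}$ with $N\ge2$. The planner can add a probe $u_i$, that is, a subsidy or surcharge, to the marginal utility of each player in a nonempty set $S$. For $i\notin S$ we have $u_i=0$. Player $i$ chooses $x_i\in\mathbb R$ and receives
\[
J_i(x,u)=(\alpha_i+u_i)x_i-\tfrac12x_i^2+x_i\sum_jg_{ij}x_j .
\]
Both $\alpha$ and $G=[g_{ij}]$ are unknown, and $g_{ii}=0$. The network has an edge $j\to i$ when $g_{ij}\ne0$. The vector of marginal payoffs is $v(x,u)=\alpha+u-(I-G)x$, and adding $z$ to $x_i$ changes $J_i$ by
\begin{equation}\label{eq:gain}
z\,v_i(x,u)-z^2/2 .
\end{equation}
We write $e_i$ for coordinate vectors, $\circ$ for the entrywise product, and $\|z\|_\Lambda^2=z^\top\Lambda z$.

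\begin{assumption}\label{as:mono}
There are $\mu\in(0,1]$ and a positive diagonal matrix $\Lambda$ such that $z^\top\Lambda(I-G)z\ge\mu\|z\|_\Lambda^2$ for all $z\in\mathbb R^N$.
\end{assumption}

This strong monotonicity is Rosen's condition \cite{rosen}. It holds, for instance, if $G$ has spectral radius below one and is symmetric or nonnegative. It passes to principal submatrices and, with a slightly smaller $\mu$, to nearby matrices. The unprobed game has the unique Nash equilibrium $x^*=(I-G)^{-1}\alpha$.

An \emph{experiment} is a joint law of a square-integrable probe $u$ and private messages $m_1,\dots,m_N$. Its (Bayes--Nash) equilibrium is a square-integrable profile $x^*+\xi$ with
\begin{equation}\label{eq:bne}
\xi_i=\E\big[u_i+(G\xi)_i\mid m_i\big],\qquad i\in V .
\end{equation}

\begin{lemma}\label{lem:bne}
Under Assumption~\ref{as:mono}, every experiment has a unique equilibrium, and $\mu^2\E\|\xi\|_\Lambda^2\le\E\|u\|_\Lambda^2$.
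\end{lemma}
\begin{proof}
Consider the Hilbert space of square-integrable $z$ with $z_i$ a function of $m_i$. Equation \eqref{eq:bne} says that $\xi$ lies in this space and $\E[z^\top\Lambda(I-G)\xi]=\E[z^\top\Lambda u]$ for all $z$ in it. The form on the left is bounded and coercive, so the Lax--Milgram theorem applies. Taking $z=\xi$ gives the bound.
\end{proof}

In particular, messages without a probe have no effect. We define the \emph{excitability} of player $j$ by
\begin{equation}\label{eq:tau}
\tau_j=\sup\big\{(\E\xi_j^2)^{1/2}:\ \text{experiments with }\E\|u\|^2\le1\big\}.
\end{equation}

In repeated play, a \emph{scheme} selects an experiment and a public label for each round $t$, possibly using past data. Rounds with the same label form a \emph{campaign}. Let $\cF_{t-1}$ contain the past, this selection, and any randomization that the players use in round $t$. Given $\cF_{t-1}$, the pair $(u_t,m_t)$ is drawn from the selected experiment. The action $x_{i,t}$ is any square-integrable function of $\cF_{t-1}$ and $m_{i,t}$. The planner knows its own draws and observes
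\[
y_t=Cx_t+w_t
\]
for a known matrix $C\ne0$. The players in $O=\{k:Ce_k\ne0\}$ are called \emph{observed}. If only the total action is measured, then $C=\mathbf1^\top$ and $O=V$.

\begin{assumption}\label{as:regret}
There are $\eta\in(0,1]$ with $\eta<2\mu$, a constant $L\ge\|x^*\|+\|\Lambda\|\|\Lambda^{-1}\|/\mu$, and nondecreasing numbers $R_T\ge1$ with the following property. Take a player $i$, a horizon $T$ and a campaign $\cK$, and condition on the history at the start of $\cK$. For every affine function $\phi$ with coefficients in $[-L,L]$, replacing $x_{i,t}$ by
\[
(1-\eta)x_{i,t}+\eta\,\phi(m_{i,t})
\]
in the rounds $t\le T$ of $\cK$, with everything else held fixed, raises the expected total payoff of $i$ by at most $R_T$.
\end{assumption}

Equilibrium play satisfies this with $R_T=1$. For the Gaussian messages used below, it holds with $R_T=O(\sqrt T)$ if every player runs projected gradient ascent \cite{zinkevich} on an affine rule in each campaign. Such players need to know neither $G$ nor the law of the messages.

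When $\mu>1/2$ one may take $\eta=1$, which is ordinary regret. In general ordinary regret is too weak. Let $N=2$ and $g_{12}=g_{21}=g\in(1/2,1)$, and let the players ignore the planner and add a shared random sign to $x_1^*$ and $x_2^*$. Switching fully to any $\phi$ gains at most $(1-2g+\E u_{i,t}^2)/2$ per round, which is negative for small probes.

\begin{assumption}\label{as:noise}
The $w_t$ are i.i.d.\ with mean zero and $\|w_t\|\le\bar w$, and $w_t$ is independent of $(\cF_{t-1},u_t,m_t)$.
\end{assumption}

This covers measurement noise. It also covers independent zero-mean perturbations of the intended actions $x_t$, since by \eqref{eq:gain} these leave all expected gains unchanged.

\begin{example}
In the demand-response setting of \cite{xin}, suppose that the aggregator has a variable-price contract with one household and a single meter on the feeder. Then $|S|=1$ and $C=\mathbf1^\top$. The messages are personalized forecasts, which can be sent to every household without a contract.
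\end{example}

\section{Identifiability and Exact Recovery}

This section considers exact equilibrium play. We first explain why private messages are needed and then characterize what they reveal.

\subsection{A Barrier for Public Probing}

\begin{theorem}\label{thm:barrier}
Let Assumption~\ref{as:mono} hold, and let $i\ne k$ be unprobed players. There is $\nu\ne0$ with $\nu_i=0$ such that, for all small $\Delta$, the game
\[
G'=G+\Delta e_i\nu^\top,\qquad \alpha'=(I-G')x^*
\]
has the same equilibrium as $(G,\alpha)$ in every experiment in which $m_i$ is a function of $m_k$.
\end{theorem}
\begin{proof}
Put $\nu^\top=(e_k+g_{ki}e_i)^\top(I-G)$. Then $\nu\ne0$ and $\nu_i=-g_{ki}+g_{ki}=0$. By \eqref{eq:bne}, $\E[((I-G)\xi)_l\mid m_l]=0$ for $l\in\{i,k\}$. Since $m_i$ is a function of $m_k$, it follows that $\E[\nu^\top\xi\mid m_i]=0$. Hence $\xi$ also solves \eqref{eq:bne} for $G'$, and Lemma~\ref{lem:bne} applies to $G'$ when $\Delta$ is small.
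\end{proof}

The theorem covers schemes without messages and schemes with public announcements. To identify an unrestricted matrix from rational players, such a scheme must probe at least $N-1$ of them. This remains true with full observation and a controllable network.

\subsection{Private Messages and Recoverability Conditions}

Let $\Sigma$ be a correlation matrix and $p\sim\mathcal N(0,\Sigma)$. For any matrix $H$ and vectors $a,b$,
\[
b^\top(H\circ\Sigma)a=\E\big[(b\circ p)^\top H(a\circ p)\big].
\]
Consequently $\|H\circ\Sigma\|\le\|H\|$, and $G\circ\Sigma$ inherits Assumption~\ref{as:mono}. Thus
\[
M(\Sigma)=(I-G\circ\Sigma)^{-1}
\]
exists, and $\|M(\Sigma)\|\le1/\mu$ when $\Lambda=I$. Let $\cB$ be the set of vectors supported on $S$ with norm at most one.

A \emph{tagged design} consists of correlation matrices $\Sigma,\Sigma'\succeq\zeta I$ with $\zeta>0$, a vector $\beta\in\cB$, an ordered pair $i\ne j$, and $\theta\in[0,\zeta/2]$. The planner draws $s=(p,q)\sim\mathcal N(0,K)$, where
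\[
K=\begin{bmatrix}\Sigma&\theta e_je_i^\top\\ \theta e_ie_j^\top&\Sigma'\end{bmatrix}\succeq\frac\zeta2I .
\]
At amplitude $\sigma>0$, it sends $m_k=\sigma(p_k,q_k)$ and sets $u_k=\sigma\beta_kp_k$. A probed player therefore knows its own probe. The vector $q$ is linked to $p$ only by the covariance between $q_i$ and $p_j$, which tags the possible edge $j\to i$.

\begin{lemma}\label{lem:tag}
Under Assumption~\ref{as:mono}, put $M=M(\Sigma)$, $M'=M(\Sigma')$, $r=M\beta$ and $h=g_{ij}g_{ji}M_{jj}M'_{ii}$. Then $1-\theta^2h\ne0$, and the equilibrium has the form $\xi_k=\sigma(a_kp_k+d_kq_k)$ with
\begin{equation}\label{eq:tag}
a_j=\frac{r_j}{1-\theta^2h},\qquad d=\theta g_{ij}a_jM'e_i .
\end{equation}
If $\theta=0$, then $a=r$.
\end{lemma}
\begin{proof}
Each pair $(p_k,q_k)$ is standard normal because $i\ne j$. By Gaussian conditioning, a profile of the stated form solves \eqref{eq:bne} if and only if
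\[
\begin{bmatrix}I-G\circ\Sigma&-\theta g_{ji}e_je_i^\top\\-\theta g_{ij}e_ie_j^\top&I-G\circ\Sigma'\end{bmatrix}
\begin{bmatrix}a\\d\end{bmatrix}=\begin{bmatrix}\beta\\0\end{bmatrix}.
\]
A null vector of this matrix would give a nonzero equilibrium for $\beta=0$, contrary to Lemma~\ref{lem:bne}. Its determinant, which equals $(1-\theta^2h)/(\det M\det M')$, is therefore nonzero. The second block row gives $d$. The first gives $a_j=r_j+\theta g_{ji}M_{jj}d_i=r_j+\theta^2ha_j$.
\end{proof}

Since $K\succ0$, the observed response $C\xi$, as a function of $s$, determines $a_k$ and $d_k$ for every $k\in O$. If $i,j\in O$, $\Sigma'=I$ and $\theta r_j\ne0$, then \eqref{eq:tag} already gives $g_{ij}=d_i/(\theta a_j)$. For unobserved players, we use $\Sigma'$ to carry the response of $i$ to $O$.

Fix $\Sigma'=\Sigma\succ I/2$, $\beta\in\cB$, and a vector $c$ supported on $O$. We use $2N(N-1)+1$ designs. One has $\theta=0$ and gives $r_k$ for $k\in O$. For each $i\ne j$, let $F_{ij}$ and $F'_{ij}$ be the values of $c^\top d/\theta$ at $\theta=1/4$ and $\theta=1/8$. Set $f_{ij}=0$ if $i=j$ or $F_{ij}=0$, and otherwise
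\begin{equation}\label{eq:f}
f_{ij}=\frac{3F_{ij}F'_{ij}}{4F_{ij}-F'_{ij}} .
\end{equation}
Next compute
\begin{equation}\label{eq:n}
n_k=c_kr_k+\sum_i\Sigma_{ik}f_{ik},\qquad \widetilde W=\{k:n_k\ne0\}.
\end{equation}
For indices in $\widetilde W$, define $\tilde g_{ij}=\pi_if_{ij}/(n_i\pi_j)$, where
\begin{equation}\label{eq:pi}
\pi_k=\begin{cases}r_k,&k\in O,\\ \beta_kn_k\big/\big(n_k-\sum_j\Sigma_{kj}f_{kj}\big),&k\in S\setminus O,\\1,&\text{otherwise.}\end{cases}
\end{equation}

Let $W=W(G)$ be the set of players lying on a directed walk from $S$ to $O$, with length zero allowed. A \emph{change of hidden units} is a nonsingular diagonal matrix $D$, indexed by $W$, with $D_{kk}=1$ for $k\in W\cap(S\cup O)$.

\begin{theorem}\label{thm:ident}
Let $G$ and $G'$ satisfy Assumption~\ref{as:mono}. They produce the same observed response $C\xi$ in every experiment if and only if $W(G')=W(G)=W$ and
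\[
G'_{WW}=D^{-1}G_{WW}D
\]
for a change of hidden units $D$. Moreover, for each such $G$ and Lebesgue-almost every $(\Sigma,\beta,c)$, formulas \eqref{eq:f}--\eqref{eq:pi} return $\widetilde W=W$ and $\widetilde G=D^{-1}G_{WW}D$ for a change of hidden units $D$.
\end{theorem}

The proof is in Appendix~\ref{app:ident}. The exceptional set concerns only the planner's own random choice, so no network is excluded. If the total action is observed, all of $G$ is identified exactly when every player is reachable from $S$. If the network is strongly connected, any one probed player and any one observed player determine its entire labeled topology.

\section{Topology Recovery Under No-Regret Play}

We now drop equilibrium play and let the probes decay. Consider a campaign $\cK$ that uses one tagged design with amplitudes $\sigma_t$. Its equilibrium output is $Cx^*+\sigma_t\Psi s_t$, where $\Psi=C[\diag a,\ \diag d]$. We estimate $\Psi$ by
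\begin{equation}\label{eq:est}
\widehat\Psi_T=\frac1{\cE_T}\sum_{t\in\cK,\,t\le T}\sigma_ty_ts_t^\top K^{-1},\qquad
\cE_T=\sum_{t\in\cK,\,t\le T}\sigma_t^2 .
\end{equation}
For $k\in O$, the estimates $\hat a_k$ and $\hat d_k$ are the coefficients obtained by projecting columns $k$ and $N+k$ of $\widehat\Psi_T$ onto $Ce_k$.

\begin{algorithm}
\caption{Recovery With Decaying Probes}
\begin{algorithmic}[1]
\State Draw $(\Sigma,\beta,c)$, with $\Sigma\succ I/2$, from any density.
\State Open one campaign for each of the $2N(N-1)+1$ designs of Section III-B. Serve them cyclically, with $\sigma_t=t^{-\epsilon/2}$.
\State At time $T$, use \eqref{eq:est} to estimate $F_{ij}$, $F'_{ij}$, and $r_k$ for $k\in O$.
\State Set $\hat f_{ij}=0$ if $i=j$ or $|\widehat F_{ij}|<1/\log T$. Otherwise use \eqref{eq:f}.
\State Compute $\hat n_k$ by \eqref{eq:n}, and set $\widehat W_T=\{k:|\hat n_k|\ge1/\log T\}$.
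\State \textbf{return} $\widehat W_T$ and the matrix $\widehat G_T$ obtained through \eqref{eq:pi}, or zero if a denominator vanishes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decay}
Let Assumptions~\ref{as:mono}--\ref{as:noise} hold with $R_T=O(T^\gamma)$, where $0<\gamma<1$, and let $0<\epsilon<1-\gamma$. Let $\widetilde G$ be as in Theorem~\ref{thm:ident}. Almost surely, for all large $T$, Algorithm 1 returns $\widehat W_T=W$ and the exact support of $G_{WW}$. Moreover, almost surely,
\begin{align*}
\|\widehat G_T-\widetilde G\|&=O\big(T^{-(1-\epsilon-\gamma)/2}\log^2T\big),\\
\frac1T\sum_{t\le T}\|x_t-x^*\|^2&=O(T^{-\epsilon}).
\end{align*}
\end{theorem}
\begin{proof}
Monotonicity turns the regret bound into a bound on the total squared distance between actual and equilibrium play. This distance grows more slowly than the probing energy, so \eqref{eq:est} is consistent and the thresholds eventually separate zero from nonzero quantities. Appendix~\ref{app:decay} gives the full argument.
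\end{proof}

The restriction on $\epsilon$ is necessary, because a regret allowance lets players imitate a nearby network.

\begin{lemma}\label{lem:mimic}
Let Assumption~\ref{as:mono} hold, and let the players follow the equilibrium of $(G,\alpha)$ in every round of an arbitrary scheme. Put $G'=G+\Delta e_ie_j^\top$ with $i\ne j$, and $\alpha'=(I-G')x^*$. In the game $(G',\alpha')$, the expected gain given $\cF_{t-1}$ from any unilateral deviation in round $t$ is at most
\[
\tfrac12\Delta^2\tau_j^2\,\E\big[\|u_t\|^2\mid\cF_{t-1}\big].
\]
\end{lemma}
\begin{proof}
Only the payoff of player $i$ has changed. Its expected marginal payoff, given its information, is $\Delta\E[\xi_{j,t}\mid\cF_{t-1},m_{i,t}]$. By \eqref{eq:gain}, a deviation gains at most half the square of this quantity. Jensen's inequality, \eqref{eq:tau} and the linearity of \eqref{eq:bne} give the claim.
\end{proof}

\begin{theorem}\label{thm:sharp}
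Let $0<\gamma<1$ and $\epsilon\ge1-\gamma$. Consider any scheme with $\E[\|u_t\|^2\mid\cF_{t-1}]\le t^{-\epsilon}$, even with $S=V$, $C=I$ and no noise. For every game satisfying Assumption~\ref{as:mono} and all $i\ne j$, there is another such game, with a different $g_{ij}$, and a single behavior that satisfies Assumption~\ref{as:regret} with $R_T=T^\gamma$ in both. Hence no estimator of $g_{ij}$ is consistent in both games.
\end{theorem}
\begin{proof}
We have $\sum_{t\le T}t^{-\epsilon}\le T^\gamma/\gamma$. Apply Lemma~\ref{lem:mimic} with $\Delta\ne0$ so small that $\Delta^2\tau_j^2\le2\gamma$ and $G'$ satisfies Assumption~\ref{as:mono}. The data are identical in the two games.
\end{proof}

Decay also suppresses the effect of curvature. The same algorithm therefore applies beyond quadratic payoffs, with $w_t$ read as measurement noise.

\begin{theorem}\label{thm:nonlinear}
Let the payoffs be $J_i^0(x)+u_ix_i$. Suppose that $v^0=(\partial_iJ_i^0)_i$ is $C^2$ with bounded first and second derivatives, that $-\partial_iv_i^0\le\bar\chi$, and that
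\[
(x-x')^\top\Lambda\big(v^0(x')-v^0(x)\big)\ge\mu\|x-x'\|_\Lambda^2
\]
for all $x,x'$. Let $G$ be the Jacobian of the best-response map at the Nash equilibrium $x^*$. Let Assumptions~\ref{as:regret} and \ref{as:noise} hold, with $\eta\bar\chi<2\mu$, with $L$ sufficiently large, and with $R_T,\gamma,\epsilon$ as in Theorem~\ref{thm:decay}. Then the conclusions of that theorem hold with $\gamma$ replaced by $\max\{\gamma,1-2\epsilon\}$, except that $D_{kk}=1$ is guaranteed only for $k\in W\cap O$.
\end{theorem}

The proof is at the end of Appendix~\ref{app:decay}.

\section{Recovery Under a Probing Energy Budget}

The constants in Theorem~\ref{thm:decay} depend on the network. We now show that, when the total action is observed, the excitabilities $\tau_j$ govern the best possible dependence.

Let $\cG_\mu$ be the convex set of zero-diagonal matrices that satisfy Assumption~\ref{as:mono} with $\Lambda=I$ and have $\|G\|\le1/\mu$. A scheme has \emph{energy at most $E$} if $\sum_t\E[\|u_t\|^2\mid\cF_{t-1}]\le E$ almost surely.

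\begin{lemma}\label{lem:sdp}
For $G\in\cG_\mu$,
\begin{equation}\label{eq:taumax}
\tau_j=\max_{\Sigma,\ \beta\in\cB}\big|e_j^\top M(\Sigma)\beta\big|,
\end{equation}
where $\Sigma$ ranges over correlation matrices. A maximizer is obtained from a semidefinite program. Imposing $\Sigma\succeq\zeta I$ with $\zeta=\mu^2/(8N^3)$ leaves a maximum of at least $\tau_j/4$.
\end{lemma}

The maximizer depends on the unknown $G$. Algorithm 2 therefore alternates between optimizing for a candidate matrix and discarding the candidates that the data contradict. Each of its selection steps is a semidefinite program.

\begin{algorithm}
\caption{Adaptive Recovery With Energy $E$ in $T$ Rounds}
\begin{algorithmic}[1]
\State Set $\zeta=\mu^2/(8N^3)$, $\theta=\zeta/2$, $\sigma^2=E/T$, $\cH=\cG_\mu$, and $\delta=136N^8(\mu\zeta)^{-1}\sqrt{R/E}$.
\For{phase $=1,\dots,N$}
\State Pick $\widehat G\in\cH$.
\For{$k\in V$}
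\State Choose $\Sigma\succeq\zeta I$ and $\beta\in\cB$ to maximize $|e_k^\top(I-\widehat G\circ\Sigma)^{-1}\beta|$.
\For{each ordered pair $i\ne j$}
\State Run a new campaign of $\lfloor T/N^4\rfloor$ rounds with this $\Sigma$ and $\beta$, the tag $(i,j)$, and $\Sigma'=I$.
\State Remove from $\cH$ all $H$ with $|\hat d_i-\theta H_{ij}\hat a_j|>2\delta$.
\EndFor
\EndFor
\EndFor
\State \textbf{return} any $\widehat G\in\cH$. If $\cH$ ever becomes empty, return zero.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:energy}
Let $G\in\cG_\mu$, $R\ge1$ and $E>0$.

(a) Let $C=\mathbf1^\top$ and $T\ge\max\{N^4,E\}$. Let Assumptions~\ref{as:regret} and \ref{as:noise} hold with $\eta=\mu$, $R_T\le R$ and $(|\mathbf1^\top x^*|+\bar w)^2\le R$. Algorithm 2, which knows $\mu$ and $R$, uses energy at most $E$. With probability at least $3/4$, its output satisfies
\[
\tau_j\,|\hat g_{ij}-g_{ij}|\le(N/\mu)^{c_0}\sqrt{R/E}\qquad\text{for all }i\ne j,
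\]
where $c_0$ is an absolute constant.

(b) Take any scheme of energy at most $E$ with the same probed set, even one that observes all actions without noise. For $i\ne j$, put
\[
\Delta=\min\big\{\mu/2,\ \tau_j^{-1}\sqrt{2R/E}\big\},
\]
with $0^{-1}=\infty$. Then $G'=G+\Delta e_ie_j^\top$ lies in $\cG_{\mu/2}$, and a single behavior has regret at most $R$ under both $G$ and $G'$, with the same $x^*$. In one of these games, any estimate of the $(i,j)$ entry errs by at least $\Delta/2$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
In (b), a perturbation of norm at most $\mu/2$ keeps the matrix in $\cG_{\mu/2}$, and Lemma~\ref{lem:mimic} bounds the regret by $\Delta^2\tau_j^2E/2\le R$. The data have the same law in both games, which gives the last claim. For (a), we show that each phase excites some poorly estimated player to within a polynomial factor of its excitability, and that these factors do not accumulate across phases. Appendix~\ref{app:energy} proves this together with Lemma~\ref{lem:sdp}.
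\end{proof}

The exponent $c_0$ given by the proof is large, and we have not optimized it. The theorem is nevertheless enough to separate polynomial from superpolynomial energy. For fixed $\mu$ and polynomially bounded $R$, polynomial energy gives inverse-polynomial accuracy exactly when every $1/\tau_j$ is polynomially bounded.

Two cases make $\tau_j$ concrete. If $G\ge0$, the Neumann series shows that $\Sigma=\mathbf1\mathbf1^\top$ is optimal in \eqref{eq:taumax}, so
\[
\tau_j^2=\sum_{k\in S}\big[(I-G)^{-1}\big]_{jk}^2 .
\]
For arbitrary signs, take a simple path $k_0\to\dots\to k_n=j$ with $k_0\in S$. Let $\beta=e_{k_0}$, give consecutive players on the path correlation $1/2$, and leave all other pairs uncorrelated. The corresponding block of $I-G\circ\Sigma$ is tridiagonal, with determinant at most $(2/\mu)^{n+1}$ in modulus. Cramer's rule gives
\[
\tau_j\ge\frac\mu2\prod_{l=1}^n\frac{\mu\,|g_{k_lk_{l-1}}|}4 .
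\]
Thus one probed player and polynomial energy suffice if every player is reached by a path of length $O(\log N)$ whose weights are bounded away from zero.

Myopic dynamics behave differently. If $\|G\|\le\rho<1$ and only player 1 is probed, the gain from the probe to a unit direction orthogonal to $e_1,Ge_1,\dots,G^{N-2}e_1$ is at most $\rho^{N-1}/(1-\rho)$. Some direction is therefore exponentially weakly excited in every such network; compare \cite{pasqualetti}.

\section{Illustration}

Let $N=3$, $S=\{1\}$ and $C=\mathbf1^\top$, and compare a star with a chain:
\[
G_{\rm star}=\begin{bmatrix}0&0&0\\1/2&0&0\\1/4&0&0\end{bmatrix},\qquad
G_{\rm chain}=\begin{bmatrix}0&0&0\\1/2&0&0\\0&1/2&0\end{bmatrix}.
\]
The star is not controllable from player 1. If players 2 and 3 share a message $m$, both networks give $\xi_2=\frac12\E[\xi_1\mid m]$ and $\xi_3=\frac14\E[\xi_1\mid m]$, so no public experiment separates them.

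Now take $\beta=e_1$, $\Sigma_{12}=1/2$, $\Sigma_{13}=\Sigma_{23}=0$ and $\Sigma'=I$, with the tag $(3,2)$ and $\theta=1/4$. By \eqref{eq:tag}, $a_2=1/4$ and $d_3=g_{32}/16$. In the regression of the total action on all messages, the coefficient of $\sigma q_3$ is $0$ for the star and $1/32$ for the chain.

\section{Conclusion}

In a strongly monotone network game played by rational or no-regret players, public probing of a small subset cannot identify the interaction matrix. Private messages make the subnetwork between the probed and the observed players identifiable, up to hidden units. Under Assumption~\ref{as:regret}, polynomially decaying probes recover it precisely when their cumulative energy outgrows the regret allowance. With the total action observed and the bounds of Theorem~\ref{thm:energy}, a semidefinite program gives the attainable accuracy up to a polynomial factor. It remains open to find the sharp dependence on $N$, to obtain matching energy bounds when some players are unobserved, and to treat players who share messages within a round.

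\appendices

\section{}\label{app:ident}
\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $V_S$ be the set of players reachable from $S$, and $V_O$ the set of players from whom $O$ is reachable. Then $W=V_S\cap V_O$. Put $r=M(\Sigma)\beta$ and $\ell=M(\Sigma)^\top c$.

\textit{Step 1: supports of $r$ and $\ell$.}
No edge leaves $V_S$, so block triangularity gives $r_k=0$ for $k\notin V_S$. For $k\in V_S$, take a simple path $k_0\to\dots\to k_n=k$ with $k_0\in S$. Let $\beta=e_{k_0}$, give consecutive players on the path a small correlation $z$, and leave all other pairs uncorrelated. The Neumann series gives
\[
r_k=z^n\prod_{l=1}^ng_{k_lk_{l-1}}+O(z^{n+1}).
\]
Hence $r_k$ is a nonzero rational function of $(\Sigma,\beta)$. The same argument applies to $\ell$ and $G^\top$. For almost every $(\Sigma,\beta,c)$, the supports of $r$, $\ell$ and $\beta$ are therefore $V_S$, $V_O$ and $S$. Fix such a choice.

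\textit{Step 2: reconstruction.}
By \eqref{eq:tag},
\[
F_{ij}=\frac{\ell_ig_{ij}r_j}{1-h/16},\qquad F'_{ij}=\frac{\ell_ig_{ij}r_j}{1-h/64}.
\]
If the numerator is nonzero, then $4/F'_{ij}-1/F_{ij}=3/(\ell_ig_{ij}r_j)$, and the denominator in \eqref{eq:f} is nonzero. In all cases $f_{ij}=\ell_ig_{ij}r_j$.

The definitions of $\ell$ and $r$ give
\[
\ell_k=c_k+\sum_i\Sigma_{ik}\ell_ig_{ik},\qquad r_k=\beta_k+\sum_j\Sigma_{kj}g_{kj}r_j .
\]
Multiplying the first identity by $r_k$ gives $n_k=\ell_kr_k$, so $\widetilde W=W$. Multiplying the second by $\ell_k$ gives $n_k-\sum_j\Sigma_{kj}f_{kj}=\ell_k\beta_k$, which is nonzero on $W\cap S$. Hence $\pi_k=r_k$ on $W\cap(S\cup O)$, and
\[
\tilde g_{ij}=\frac{\pi_i}{r_i}\,g_{ij}\,\frac{r_j}{\pi_j},\qquad i,j\in W .
\]
This proves the last assertion, with $D_{kk}=r_k/\pi_k$.

If $G$ and $G'$ have the same observed responses, choose $(\Sigma,\beta,c)$ outside both exceptional sets. The formulas return the same $\widetilde W$ and $\widetilde G$ for both, which proves necessity.

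\textit{Step 3: sufficiency.}
The equations \eqref{eq:bne} for $V\setminus V_S$ form a closed system without probes. Lemma~\ref{lem:bne}, applied to that principal submatrix, gives $\xi_k=0$ there. Every in-neighbor of a player in $W$ belongs to $V_O$, so it lies in $W$ or outside $V_S$. Thus $\xi_W$ is the unique solution of \eqref{eq:bne} for $G_{WW}$ and $u_W$. Since $O\subseteq V_O$, we also have $C\xi=C_W\xi_W$, where $C_W$ consists of the columns indexed by $W$.

The same statements hold for $G'$. Because $D^{-1}u_W=u_W$, its solution is $\xi'_W=D^{-1}\xi_W$. Because $C_WD^{-1}=C_W$, we obtain $C\xi'=C\xi$.
\end{proof}

\section{}\label{app:decay}

We first record the estimate used for both algorithms. Fix a campaign with one tagged design, and with rounds and amplitudes $\sigma_t\le1$ chosen in advance. Sums run over its rounds up to $T$, and expectations are conditional on the history at its start. Let $\bar x_t$ be equilibrium play in round $t$, and put
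\[
z_t=x_t-\bar x_t,\qquad Z_T=\E\sum\|z_t\|^2,\qquad \Xi_T=\cE_T(\widehat\Psi_T-\Psi)K .
\]

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{as:mono}--\ref{as:noise},
\begin{equation}\label{eq:track}
Z_T\le\frac{2\|\Lambda^{-1}\|\tr\Lambda}{\eta(2\mu-\eta)}\,R_T
\end{equation}
and
\begin{multline}\label{eq:xi}
\E\max_{n\le T}\|\Xi_n\|_F\le\Big(\|C\|\sqrt{2NZ_T}+7N\|\Psi\|\\
+2\sqrt{2N}\,(\|Cx^*\|+\bar w)\Big)\sqrt{\cE_T}.
\end{multline}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tag}, $\bar x_{k,t}$ is the same affine function of $m_{k,t}$ throughout the campaign, with coefficients $(x_k^*,a_k,d_k)$. Lemma~\ref{lem:bne} gives
\begin{equation}\label{eq:coef}
\|a\|^2+\|d\|^2\le\|\Lambda\|\|\Lambda^{-1}\|/\mu^2 ,
\end{equation}
so this function is admissible in Assumption~\ref{as:regret}. The corresponding deviation adds $-\eta z_{k,t}$ to the action of player $k$.

Weight the gains \eqref{eq:gain} by $\Lambda_{kk}$ and add them. Since $v(x_t,u_t)=v(\bar x_t,u_t)-(I-G)z_t$, the result for round $t$ is
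\[
\eta z_t^\top\Lambda(I-G)z_t-\frac{\eta^2}2\|z_t\|_\Lambda^2-\eta z_t^\top\Lambda v(\bar x_t,u_t).
\]
The last term has mean zero. Indeed, $z_{k,t}$ is determined by $(\cF_{t-1},m_{k,t})$, and $\E[v_k(\bar x_t,u_t)\mid\cF_{t-1},m_{k,t}]=0$. Assumptions~\ref{as:mono} and \ref{as:regret} now give
\[
\eta(\mu-\eta/2)\,\E\sum\|z_t\|_\Lambda^2\le R_T\tr\Lambda ,
\]
which implies \eqref{eq:track}.

Substituting $y_t=Cx^*+\sigma_t\Psi s_t+Cz_t+w_t$ in \eqref{eq:est} yields
\begin{align*}
\Xi_T={}&\sum\sigma_tCz_ts_t^\top+\Psi\sum\sigma_t^2(s_ts_t^\top-K)\\
&+\sum\sigma_t(Cx^*+w_t)s_t^\top .
\end{align*}
We have $\E\|s_t\|^2=2N$, $\E\|s_t\|^4\le12N^2$ and $\sigma_t^4\le\sigma_t^2$. Apply Cauchy--Schwarz to the first sum and Doob's $L^2$ inequality to the other two, which are martingales. This gives the three terms of \eqref{eq:xi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
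Condition on a draw of $(\Sigma,\beta,c)$ outside the exceptional set of Theorem~\ref{thm:ident}. In each of the finitely many campaigns, $\cE_T$ is of exact order $T^{1-\epsilon}$. Apply Markov's inequality to \eqref{eq:track} and \eqref{eq:xi} at $T=2^n$, with thresholds $n^2$ times the right-hand sides. The Borel--Cantelli lemma and monotonicity in $T$ give, almost surely,
\begin{align*}
\sum\|z_t\|^2&=O(T^\gamma\log^2T),\\
\|\widehat\Psi_T-\Psi\|&=O\big(T^{-(1-\epsilon-\gamma)/2}\log^2T\big).
\end{align*}

The second rate is $o(1/\log T)$. Hence, for all large $T$, $\hat f_{ij}=0$ exactly when $f_{ij}=0$. At the remaining entries \eqref{eq:f} is smooth, by Step 2 of Appendix~\ref{app:ident}. Thus $\hat f_{ij}$ and $\hat n_k$ converge at the same rate, and eventually $\widehat W_T=W$. The denominators in \eqref{eq:pi} and in $\tilde g_{ij}$ are nonzero on $W$. This gives the stated rate for $\widehat G_T$ and exact support recovery.

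Finally, $\|\bar x_t-x^*\|^2=O(\sigma_t^2\|s_t\|^2)$. Since $\sum_t\sigma_t^4/t^{2-2\epsilon}<\infty$, Kolmogorov's strong law gives $\sum_{t\le T}\sigma_t^2\|s_t\|^2=O(T^{1-\epsilon})$ almost surely. Adding the bound on $\sum\|z_t\|^2$ and using $\gamma<1-\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Let $X$ be the diagonal matrix with $X_{kk}=-\partial_kv_k^0(x^*)\in[\mu,\bar\chi]$. The Jacobian of $v^0$ at $x^*$ is $-X(I-G)$, so $G$ satisfies Assumption~\ref{as:mono} with weights $\Lambda X$.

Let $\bar x_t$ be the profile of Lemma~\ref{lem:tag} for $G$, with $\beta$ replaced by $X^{-1}\beta$. That lemma does not use the bound on $\|\beta\|$. We take $L$ large enough to cover the coefficients of this profile, which Lemma~\ref{lem:bne} bounds uniformly over the designs. By Taylor's theorem,
\[
v^0(\bar x_t)+u_t=u_t-X(I-G)(\bar x_t-x^*)+O(\sigma_t^2\|s_t\|^2).
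\]
Component $k$ of the leading part has mean zero given $(\cF_{t-1},m_{k,t})$.

The deviation used in Lemma~\ref{lem:track} now gains at least
\[
-\eta z_{k,t}\big(v_k^0(x_t)+u_{k,t}\big)-\tfrac12\bar\chi\eta^2z_{k,t}^2 .
\]
Summing with weights $\Lambda_{kk}$, and using strong monotonicity, $\eta\bar\chi<2\mu$ and Cauchy--Schwarz, we obtain
\[
Z_T=O\Big(R_T+\sqrt{Z_T\textstyle\sum\sigma_t^4}\Big).
\]
Hence $Z_T=O(T^{\gamma'})$, where $\gamma'=\max\{\gamma,1-2\epsilon\}<1-\epsilon$.

The proofs of \eqref{eq:xi} and Theorem~\ref{thm:decay} now apply with $\gamma'$, since $X^{-1}\beta$ still has a density. The only formula that uses the value of $\beta$ is the middle case of \eqref{eq:pi}. It now returns $X_{kk}r_k\ne0$, which changes $D_{kk}$ only for $k\in S\setminus O$.
\end{proof}

\section{}\label{app:energy}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Consider vectors $\xi_k,u_k$ in a real Hilbert space, with $u_k=0$ for $k\notin S$, such that
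\[
\sum_k\|u_k\|^2\le1,\qquad
\|\xi_k\|^2=\Big\langle\xi_k,\,u_k+\sum_lg_{kl}\xi_l\Big\rangle\quad(k\in V).
\]
Maximizing $\|\xi_j\|^2$ is a semidefinite program in their Gram matrix. By \eqref{eq:bne}, every experiment in \eqref{eq:tau} gives a feasible point.

Given a feasible point, put $r_k=\|\xi_k\|$ and $p_k=\xi_k/r_k$. If $r_k=0$, let $p_k$ be a new unit vector orthogonal to all the other vectors. Set $\Sigma_{kl}=\langle p_k,p_l\rangle$ and $\beta_k=\langle p_k,u_k\rangle$. Then $\beta\in\cB$ and $r=\beta+(G\circ\Sigma)r$, so $\|\xi_j\|=e_j^\top M(\Sigma)\beta$.

Given any $(\Sigma,\beta)$, draw $p\sim\mathcal N(0,\Sigma)$ and set $m_k=p_k$ and $u_k=\beta_kp_k$. The equilibrium of this experiment is $\xi_k=(M(\Sigma)\beta)_kp_k$. These three constructions prove \eqref{eq:taumax} and show that the program has value $\tau_j^2$. The constraint $\Sigma\succeq\zeta I$ means $\Sigma=(1-\zeta)\Sigma_0+\zeta I$ for a correlation matrix $\Sigma_0$. The constrained problem is therefore the same program for $(1-\zeta)G$.

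For the last claim, let $(\Sigma_0,\beta)$ attain \eqref{eq:taumax}, and put $A=G\circ\Sigma_0$ and $M=M(\Sigma_0)$. For $\Sigma_z=(1-z)\Sigma_0+zI$,
\[
e_j^\top M(\Sigma_z)\beta=e_j^\top(I+zMA)^{-1}M\beta=\frac{P(z)}{\det(I+zMA)},
\]
where $P$ is a polynomial of degree less than $N$ and $|P(0)|=\tau_j$. Let $z_0=\mu^2/(2N)$. On $[0,z_0]$ we have $\|zMA\|\le1/(2N)$, so the denominator is nonzero and has modulus less than $2$.

Let $\bar P=\max_{[0,z_0]}|P|\ge\tau_j$. Markov's inequality for polynomials \cite{borwein} states that a real polynomial of degree at most $N$ satisfies $|P'|\le2N^2\bar P/z_0$ on $[0,z_0]$. Since $\zeta=z_0/(4N^2)$, $P$ varies by at most $\bar P/2$ on $[0,\zeta]$. Hence $|P(z)|\ge\tau_j/2$ for some $z\in[\zeta,z_0]$. For this $z$, we have $\Sigma_z\succeq\zeta I$ and $|e_j^\top M(\Sigma_z)\beta|\ge\tau_j/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}(a)]
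There are at most $N^4$ campaigns, so the algorithm uses at most $T$ rounds and energy at most $E$.

\textit{Step 1: all coefficient estimates are accurate.}
Each campaign has $\cE:=\sum\sigma^2\ge E/(2N^4)$. Here $\|C\|=\sqrt N$ and $\Psi=(a^\top,d^\top)$. By \eqref{eq:track} and \eqref{eq:coef}, $Z_T\le2NR/\mu^2$ and $\|\Psi\|\le1/\mu$. The right-hand side of \eqref{eq:xi} is thus at most $12N^2\mu^{-1}\sqrt{R\cE}$. Since $\|K^{-1}\|\le2/\zeta$,
\[
\E\|\widehat\Psi-\Psi\|\le\frac{34N^4}{\mu\zeta}\sqrt{R/E}=\frac{\delta}{4N^4}.
\]
By Markov's inequality and a union bound, all $\hat a_j$ and $\hat d_i$ are within $\delta$ of their true values with probability at least $3/4$. We work on this event.

\textit{Step 2: an excited player has an accurate column.}
With $\Sigma'=I$ we have $M'=I$ and $|h|\le\mu^{-3}$, so $\theta^2|h|\le1$. Lemma~\ref{lem:tag} gives $d_i=\theta g_{ij}a_j$ and $|a_j|\ge|r_j|/2$. Since $\theta|g_{ij}|\le1$, the true matrix is never removed from $\cH$.

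Any surviving $H$ satisfies $\theta|H_{ij}-g_{ij}||\hat a_j|\le4\delta$. Since $\theta|H_{ij}-g_{ij}|\le2\theta/\mu\le1$, it also satisfies $\theta|H_{ij}-g_{ij}||a_j|\le5\delta$. Define
\[
\err_j=\max_{H\in\cH}\max_i|H_{ij}-g_{ij}| ,
\]
which never increases. Once all tags have been run for a pair $(\Sigma,\beta)$ with true response $r=M(\Sigma)\beta$,
\begin{equation}\label{eq:col}
\err_j\,|r_j|\le20\delta/\zeta\qquad\text{for all }j .
\end{equation}

Put
\[
\kappa=5N^2/\mu^2,\qquad\omega=160\kappa^2\delta/\zeta,\qquad\tau_0=16\kappa^2\omega .
\]
Call $j$ \emph{settled} if $\err_j\max\{\tau_j,\tau_0\}\le\omega$. A settled player stays settled. Fix a phase, with candidate $\widehat G$, and let $U$ be the set of players unsettled at its start.

\textit{Step 3: predicted and true responses are comparable on $U$.}
For any $(\Sigma,\beta)$, let $r=M(\Sigma)\beta$, $\hat r=(I-\widehat G\circ\Sigma)^{-1}\beta$ and $\Theta=(\widehat G-G)\circ\Sigma$. Then
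\[
(I-\widehat G\circ\Sigma)(\hat r-r)=\Theta r,\qquad(I-G\circ\Sigma)(\hat r-r)=\Theta\hat r .
\]
Both $G$ and $\widehat G$ lie in $\cG_\mu$. Hence $\|\Theta\|\le2/\mu$ and
\[
\mu\|\hat r-r\|\le\min\{\|\Theta r\|,\|\Theta\hat r\|\}.
\]

Let $\Theta_0$ be $\Theta$ with the columns in $U$ set to zero. The definition of settled players and the bound $|r_j|\le\tau_j$ give
\[
\|\Theta_0r\|\le N^2\omega,\qquad\|\Theta_0\|\le N\omega/\tau_0\le\mu/2 .
\]
Therefore
\begin{align*}
\mu\|\hat r-r\|&\le\tfrac2\mu\|r_U\|+N^2\omega,\\
\mu\|\hat r-r\|&\le\tfrac2\mu\|\hat r_U\|+N^2\omega+\tfrac\mu2\|\hat r-r\| .
\end{align*}
It follows that
\[
\|\hat r-r\|\le4\mu^{-2}\min\{\|r_U\|,\|\hat r_U\|\}+2\mu^{-1}N^2\omega ,
\]
and hence
\begin{equation}\label{eq:compare}
\|\hat r_U\|_\infty\le\kappa(\|r_U\|_\infty+\omega),\quad
\|r_U\|_\infty\le\kappa(\|\hat r_U\|_\infty+\omega).
\end{equation}

\textit{Step 4: each phase settles a player.}
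Suppose that $U\ne\emptyset$ and $\tau_U:=\max_{j\in U}\tau_j\ge\tau_0$. By Lemma~\ref{lem:sdp}, some pair $(\Sigma,\beta)$ with $\Sigma\succeq\zeta I$ has $\|r_U\|_\infty\ge\tau_U/4$. By \eqref{eq:compare}, this pair has $|\hat r_k|\ge\tau_U/(4\kappa)-\omega$ for some $k\in U$.

The pair that the algorithm chooses for this $k$ has at least as large a value of $|\hat r_k|$. By \eqref{eq:compare} again, its true response satisfies
\[
\|r_U\|_\infty\ge\frac{\tau_U}{4\kappa^2}-2\omega\ge\frac{\tau_U}{8\kappa^2}.
\]
By \eqref{eq:col}, some $j\in U$ ends the phase with $\err_j\le\omega/\tau_U$. Since $\tau_U\ge\max\{\tau_j,\tau_0\}$, this player is now settled.

After $N$ phases, every $j$ is therefore settled or has $\tau_j<\tau_0$. As $\err_j\le2/\mu$ always holds, in both cases
\[
\tau_j\,\err_j\le\frac{2\tau_0}\mu=\frac{5120\,\kappa^4\delta}{\mu\zeta}
=O\big(N^{22}\mu^{-14}\big)\sqrt{R/E},
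\]
with an absolute implied constant. Since $N/\mu\ge2$, this is at most $(N/\mu)^{c_0}\sqrt{R/E}$ for an absolute $c_0$.
\end{proof}

\end{document}
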